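\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\xstar}{x^{\star}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\Pset}{\mathcal{P}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}

\begin{document}
\title{No Acceleration under Fluctuating Update Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents that minimize an average of smooth strongly convex functions by adding their gradients into a buffer, so that each function is weighted by its agent's update rate. To exclude any bias, we let all local functions have the same minimizer. With constant rates, Nesterov's method needs about $\sqrt{\kappa}$ rounds per digit of accuracy, where $\kappa$ is the condition number. We prove that if the rates may fluctuate by a factor $1\pm\delta$, for any fixed $\delta>0$, then every method that sees only the buffer needs $\kappa/\mathrm{polylog}(\kappa)$ rounds per digit in the worst case. The method may be nonlinear and randomized, and may have unlimited memory. Thus an arbitrarily small fluctuation makes plain gradient descent optimal up to logarithmic factors. More generally, a speed-up by a power of $\kappa$ is possible if and only if $\delta$ is polynomially small in $\kappa$. Against deterministic methods, $O(\log\kappa)$ agents already force $\kappa^{1-\epsilon}$ rounds.
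\end{abstract}

\section{Introduction}

We study how quickly agents that work at unequal and changing speeds can solve
\begin{equation}\label{eq:problem}
  \operatorname*{minimize}_{x\in\R^d}\quad F(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where agent $i$ holds $f_i$, and each $f_i$ is $\mu$-strongly convex with an $M$-Lipschitz gradient. Write $\kappa:=M/\mu$. Synchronous gradient descent takes about $\kappa$ rounds per digit of accuracy, and momentum reduces this to the optimal $\sqrt\kappa$~\cite{NY,Nesterov}.

In their analysis of asynchronous gradient-push, Assran and Rabbat~\cite{AR} describe asynchrony as a \emph{re-weighting} of~\eqref{eq:problem}: an agent's function counts in proportion to the step-size that the agent accumulates. Known rates can be compensated by rescaling step-sizes. Unknown rates can be handled by tracking schemes, which cost extra messages and storage. Assran and Rabbat close by asking about asynchronous methods of this kind that are accelerated by extrapolation. We show that re-weighting by itself is an obstacle to acceleration, even when it causes no bias and the rates are compensated to within any fixed tolerance.

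\subsection{Rate-Blind Optimization}

To isolate the effect of the update rates, we remove every other difficulty. Communication is instantaneous, consensus is exact, and gradients are neither noisy nor stale. In round $k$ all agents work at one point $x[k]$, and their contributions are summed, as in a receive-buffer. After normalization, the method observes
\begin{equation}\label{eq:oracle}
  g[k]=\frac1n\sum_{i=1}^n p_i[k]\,\nabla f_i(x[k]),\qquad 1-\delta\le p_i[k]\le 1+\delta .
\end{equation}
It sees neither the weights nor the individual summands, and we call it \emph{rate-blind}. The weight $p_i[k]$ may be an update rate, or the error left after an approximate rate correction.

We also let the $f_i$ share a minimizer. Every answer is then the exact gradient of a function with the correct minimizer and with condition number at most $\kappa$. At every point, the curvature of this function is within a factor $1\pm\delta$ of that of $F$. If the weights are constant in time, Nesterov's method keeps its full speed, whatever their values. Nevertheless, once the weights may vary, the optimal exponent of $\kappa$ jumps from $1/2$ at $\delta=0$ to $1$ at every $\delta>0$.

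\subsection{Related Work}

\subsubsection*{Unequal Update Rates}
Re-weighted objectives also appear in federated averaging~\cite{FedNova} and in asynchronous stochastic gradient descent, where Mahran \textit{et al.}~\cite{Mahran} remove the bias by rescaling step-sizes under fixed computation times. Sums of the form~\eqref{eq:oracle} arise as well in analog aggregation over fading channels~\cite{Sery}. Closest to our setting, Tyurin~\cite{Tyurin} analyzes a method that sums whichever gradients arrive at the current point, and proves a rate linear in the condition number when the local functions share their minimizers. Other asynchronous methods exchange counters or keep per-agent gradient information~\cite{AsySPA,Tian,Even}, and some methods with per-agent state are accelerated~\cite{DADAO}. These are not rate-blind, and our lower bounds do not apply to them.

\subsubsection*{Acceleration with Imperfect Gradients}
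Particular momentum methods are known to be fragile. Nesterov's method can diverge on a sampled finite sum with a common minimizer~\cite{AR20}, and Gannot~\cite{Gannot} studies momentum under relative gradient errors. Lower bounds for whole classes of methods are known when the oracle is much less regular than~\eqref{eq:oracle}. Devolder \textit{et al.}~\cite{DGN} prove that fast methods must accumulate additive errors, using the fact that their oracle can simulate a nonsmooth function. Sampling can force a term linear in $\kappa$~\cite{WS21}, and consensus cannot be accelerated over graphs whose edges appear and disappear~\cite{Kovalev,Metelev}. In the last two settings a term of the objective can be absent from an answer altogether. In~\eqref{eq:oracle}, every term is present in every answer with almost its correct weight. We are not aware of an earlier lower bound above $\sqrt\kappa$ for this oracle with small $\delta$.

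\subsection{Contributions and Paper Organization}

Our main result is that, for every fixed $\delta>0$, reaching relative accuracy $\varepsilon$ takes $\kappa\log(1/\varepsilon)$ rounds, up to a factor polylogarithmic in $\kappa$ (Theorem~\ref{th:main}). The dependence on $\delta$ is explicit. Together with a simple upper bound (Theorem~\ref{th:upper}), it shows that a polynomial speed-up requires, and is implied by, polynomially accurate control of the rates. We also give versions with logarithmically many agents (Theorem~\ref{th:few}) and with only two possible speeds (Corollary~\ref{cor:two}).

The new ingredient is a family of convex functions whose weights can be adjusted slightly to cancel a gradient on arbitrarily many coordinates, while amplifying it elsewhere by a factor independent of their number (Theorem~\ref{th:cancel}). We apply it recursively on $O(\log\log\kappa)$ scales. The other ingredients are classical: Nesterov's geometrically decaying minimizer~\cite{Nesterov}, hierarchical hat functions~\cite{Yserentant}, and rotations that hide unexplored coordinates~\cite{NY,WS16,Carmon}. The upper bound follows the idea of intermediate gradient methods~\cite{DGNint}. We prove everything that we use beyond textbook facts.

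Sec.~\ref{sec:model} fixes the model, and Sec.~\ref{sec:cancel} presents the cancellation result. Sec.~\ref{sec:main} constructs the hard problem and states the complexity bounds. All proofs are in Sec.~\ref{sec:analysis}, and Sec.~\ref{sec:conclusion} discusses limitations and open questions.

\section{System Model}\label{sec:model}

Throughout, $\norm{\cdot}$ is the Euclidean norm, $a_+:=\max\{a,0\}$, and a function is \emph{$M$-smooth} if its gradient is $M$-Lipschitz.

\subsection{Objectives and Update Rates}

\begin{assumption}[Convexity, Smoothness, and Common Minimizer]\label{ass:obj}
Each $f_i$ is $\mu$-strongly convex and $M$-smooth, and all $f_i$ are minimized at the same point $\xstar\ne0$.
\end{assumption}

A \emph{problem} is a list $f_1,\dots,f_n$ satisfying Assumption~\ref{ass:obj}. Lower bounds for this class also hold when the minimizers are allowed to differ.

\begin{definition}[Re-weighted objective]
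For $\delta\in(0,1)$, let $\Pset_\delta$ be the set of vectors, of the length required by the context, whose entries lie in $[1-\delta,1+\delta]$ and have mean $1$. For $p\in\Pset_\delta$, define $F_p:=\frac1n\sum_i p_if_i$.
\end{definition}

Each $F_p$ is $\mu$-strongly convex, $M$-smooth, and minimized at $\xstar$.

\subsection{Methods and Schedules}

A \emph{rate-blind method} starts at $x[0]=0$ and computes $x[k]\in\R^d$ as an arbitrary measurable function of $g[0],\dots,g[k-1]$ and a random seed. It may know $n,d,\mu,M,\delta$ and the number of rounds $K$. A \emph{schedule} selects $p[k]\in\Pset_\delta$ as a measurable function of $k$ and $x[k]$, and the method receives $g[k]=\nabla F_{p[k]}(x[k])$.

The dependence of $p[k]$ on $x[k]$ matters only for randomized methods. For a deterministic method, the weights $p[0],p[1],\dots$ form a fixed sequence that can be written down before the run.

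\section{Cancellation by Re-weighting}\label{sec:cancel}

\subsection{Formulation of the Cancelling Family}

Fix $\delta\in(0,1)$ and an integer $r\ge1$. Put
\[
  \lambda:=\frac\delta2,\qquad c:=\frac{\delta}{16},\qquad B:=\frac{2^{10}}{\delta^4},\qquad
  \Phi(u):=\sum_{s=1}^r\sqrt{u_s^2+\norm{u}^2/r^2}\quad(u\in\R^r).
\]
The function $\Phi$ is a smoothed $\ell_1$ norm. The \emph{cancelling family on $\R^r$} is the list $\varphi_1,\dots,\varphi_m$ of length $m=2^{r+1}$ consisting of
\begin{align}
  &\lambda^{-2}\bigl(\Phi(u)\pm\lambda\,\ones^\T u\bigr)^2, &&\text{with $2^{r-1}$ copies for each sign},\label{eq:famA}\\
  &B\bigl(c\,\Phi(u)+\sigma^\T u\bigr)_+^2, &&\text{once for each }\sigma\in\{-1,1\}^r.\label{eq:famB}
\end{align}

\subsection{Main Result for the Cancelling Family}

\begin{theorem}[Dimension-Free Cancellation]\label{th:cancel}
Each $\varphi_i$ is convex, $32Br^2$-smooth, and minimized at $0$. Let $u\in\R^r$, let $\abs{T}\le\norm{u}_1$, and let $S$ be a set of at most two indices. Then there exists $p\in\Pset_\delta$ such that the vector
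\[
  g:=T\ones+\frac1m\sum_{i=1}^m p_i\nabla\varphi_i(u)
\]
satisfies $g_s=0$ whenever $u_s=0$, and $\abs{g_s}\le B\abs{u_s}$ for $s\in S$.
\end{theorem}

The functions~\eqref{eq:famA} trade the uniform vector $T\ones$ for a multiple of $\nabla\Phi(u)$, which vanishes wherever $u$ does. The functions~\eqref{eq:famB} then reduce the two selected entries until they are bounded by a multiple of the corresponding entries of $u$.

\begin{remark}\label{rem:static}
For $T=\ones^\T u$, the single convex function $\frac12(r\norm u^2-(\ones^\T u)^2)$ gives $g=ru$ with no re-weighting. A loss of a factor $r$ at each scale corresponds to the classical $\sqrt\kappa$ bound. The point of Theorem~\ref{th:cancel} is that $B$ does not depend on $r$. The smoothness constant does depend on $r$, but it will not compound across scales.
\end{remark}

\section{Complexity of Rate-Blind Optimization}\label{sec:main}

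\subsection{Formulation of the Hard Problem}\label{sec:hard}

Fix $\delta\in(0,1)$, a horizon $K\ge1$, and \emph{scales} $1=h_0<h_1<\dots<h_J=N$, where $J\ge1$ and each ratio $\rho_j:=h_j/h_{j-1}$ is an integer. Put
\begin{equation}\label{eq:W}
  q:=1-\frac1N,\qquad W:=\max_{1\le j\le J}\max\Bigl\{\frac{\rho_j^2}{h_{j-1}},\ \frac{\rho_jh_j}{N}\Bigr\}\ge1 .
\end{equation}
Let $V$ be the space of sequences $(x_t)_{t\ge1}$ with $x_t=qx_{t-1}$ for all $t>K+1$, equipped with the $\ell_2$ inner product. It has dimension $K+1$, and it contains the unit vectors $e_1,\dots,e_K$ and the point $\xstar:=(q^t)_{t\ge1}$. Let $E_k:=\operatorname{span}\{e_1,\dots,e_k\}$, so that
\begin{equation}\label{eq:dist}
  \operatorname{dist}(\xstar,E_k)=q^k\norm{\xstar},\qquad 0\le k\le K.
\end{equation}
For $x\in V$, write $y:=x-\xstar$, set $y_t:=0$ for $t\le0$, and let $\Delta_t:=y_t-qy_{t-1}$ for $t\in\Z$.

A \emph{node} at level $j\in\{0,\dots,J\}$ is a point $v\in h_j\Z$. To it we attach
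\[
  H_{j,v}(t):=\bigl(1-\abs{t-v}/h_j\bigr)_+,\qquad D_{j,v}:=\sum_{t\in\Z}H_{j,v}(t)\,\Delta_t .
\]
Each $D_{j,v}$ is linear in $y$, and all but finitely many vanish identically on $V$. For $j\ge1$, the \emph{children} of $v$ are the $2\rho_j-1$ nodes $s$ at level $j-1$ with $\abs{s-v}<h_j$. Linear interpolation gives $H_{j,v}=\sum_sH_{j,v}(s)H_{j-1,s}$, where $s$ runs over the children. Hence the vector
\begin{equation}\label{eq:u}
  u_{j,v}:=\bigl(H_{j,v}(s)\,D_{j-1,s}\bigr)_s\in\R^{2\rho_j-1}
  \qquad\text{satisfies}\qquad \ones^\T u_{j,v}=D_{j,v}.
\end{equation}

Let $\varphi^{(j)}_1,\dots,\varphi^{(j)}_m$ be the cancelling family on $\R^{2\rho_j-1}$, repeated so that all $J$ lists have the same length $m:=4^{\max_j\rho_j}$. Put
\[
  A_j:=(2B)^{J-j},\qquad Q:=\frac12\sum_{j=0}^J\sum_{v\in h_j\Z}D_{j,v}^2 .
\]
There is one agent for each level $j\in\{1,\dots,J\}$, parity $b\in\{0,1\}$ and index $i\le m$, so $n=2Jm$. Its objective is
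\begin{equation}\label{eq:agents}
  f_{j,b,i}:=Q+2JA_j\sum_{v\in h_j(2\Z+b)}\varphi^{(j)}_i(u_{j,v}).
\end{equation}

\subsection{Main Results for Rate-Blind Optimization}

\begin{theorem}[One New Coordinate per Round]\label{th:chain}
The functions~\eqref{eq:agents} satisfy Assumption~\ref{ass:obj} on $V$, with constants $\mu,M$ such that
\[
  M/\mu\le\kappa_0(\delta):=\bigl(2^{29}\delta^{-4}\bigr)^J\,W^2N .
\]
For every $0\le k<K$ and every $x\in E_k$, there exists $p\in\Pset_\delta$ with $\nabla F_p(x)\in E_{k+1}$.
\end{theorem}

Nesterov's quadratic has this property with a condition number of order $N^2$. Theorem~\ref{th:chain} obtains it with a condition number nearly linear in $N$, because the scales can be chosen with $W$ bounded and $J=O(\log\log N)$.

\begin{theorem}[Lower Bound for All Rate-Blind Methods]\label{th:main}
There is an absolute constant $C$ with the following property. For $\delta\in(0,1)$ and $\kappa\ge1$, put
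\[
  \beta:=\ln\frac2\delta,\qquad \Lambda:=\Bigl(2+\frac{\ln\kappa}{\beta}\Bigr)^{C\beta},
\]
and suppose that $\kappa\ge\Lambda$. For every $K\ge1$ and $\eta\in(0,1)$ there exist $n,d,\mu,M$ with $M/\mu=\kappa$ such that, for every rate-blind method, some problem and schedule give
\begin{equation}\label{eq:main}
  \norm{x[k]-\xstar}\ge\frac12\exp\Bigl(-\frac{\Lambda k}{\kappa}\Bigr)\norm{x[0]-\xstar}\qquad\text{for all }k\le K
\end{equation}
with probability at least $1-\eta$.
\end{theorem}

For fixed $\delta$, the factor $\Lambda$ is polylogarithmic in $\kappa$. The weights in Theorem~\ref{th:main} are real numbers. For continuous methods, which include every linear momentum scheme with constant or time-varying coefficients, they can be replaced by update counts.

\begin{corollary}[Two Speeds Suffice]\label{cor:two}
Let $\ell\ge1$ be an integer, $\delta=1/(2\ell+1)$, and $\kappa\ge\Lambda$. Consider a deterministic method whose update maps are continuous and do not depend on $n$. Then~\eqref{eq:main} holds, with $1/4$ in place of $1/2$, for some problem and schedule in which every agent contributes either $\ell$ or $\ell+1$ gradients in each round.
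\end{corollary}

\begin{theorem}[Upper Bounds]\label{th:upper}
Under Assumption~\ref{ass:obj} and any schedule, gradient descent with step-size $1/M$ satisfies $\norm{x[k]-\xstar}\le(1-1/\kappa)^k\norm{\xstar}$. Moreover, for $\varepsilon\in(0,1)$, a deterministic rate-blind method reaches distance $\varepsilon\norm\xstar$ from $\xstar$ within $O\bigl((\sqrt\kappa+\delta\kappa)\ln(2\kappa/\varepsilon)\bigr)$ rounds.
\end{theorem}

Let $\mathcal K(\kappa,\delta,\varepsilon)$ be the least $K$ such that, for all $n,d,\mu,M$ with $M/\mu=\kappa$, some rate-blind method achieves $\norm{x[K]-\xstar}\le\varepsilon\norm\xstar$ with probability at least $1/2$ on every problem and schedule.

\begin{corollary}[When Acceleration Is Possible]\label{cor:dichotomy}
If $\kappa\ge\Lambda$ and $\varepsilon\le1/4$, then
\[
  \frac\kappa\Lambda\ln\frac1{2\varepsilon}\ \le\ \mathcal K(\kappa,\delta,\varepsilon)\ \le\ \Bigl\lceil\kappa\ln\frac1\varepsilon\Bigr\rceil .
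\]
Now fix $\varepsilon\le1/4$, let $\kappa\to\infty$, and let $\delta$ depend on $\kappa$. If $\delta=\kappa^{-o(1)}$, then $\mathcal K=\kappa^{1-o(1)}$. If $\delta\le\kappa^{-a}$ for a fixed $a>0$, then $\mathcal K\le\kappa^{\max\{1/2,\,1-a\}+o(1)}$.
\end{corollary}

The problem behind Theorem~\ref{th:main} has very many agents. Giving up an arbitrarily small amount in the exponent makes their number logarithmic.

\begin{theorem}[Lower Bound with Few Agents]\label{th:few}
For all $\delta,\epsilon\in(0,1)$ there exists $C'$ with the following property. For every $\kappa\ge C'$ and $K\ge1$, there exist $n\le C'\ln\kappa$ and $\mu,M$ with $M/\mu=\kappa$ such that, for every deterministic rate-blind method in dimension $d=2K+2$, some problem and schedule give
\[
  \norm{x[k]-\xstar}\ge\exp\bigl(-C'k/\kappa^{1-\epsilon}\bigr)\norm{x[0]-\xstar}\qquad\text{for all }k\le K.
\]
\end{theorem}

\section{Analysis}\label{sec:analysis}

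\subsection{Proof of Theorem~\ref{th:cancel}}

\emph{Regularity.} Write $\Phi=\sum_s\nu_s$, where $\nu_s(u)^2=u^\T(e_se_s^\T+I/r^2)u$. Each $\nu_s$ is a norm, and $\nu_s(u)\ge\norm u/r$. Also
\[
  \norm u_1\le\Phi(u)\le\norm u_1+\norm u\le2\norm u_1 .
\]
For $u\ne0$ we have
\[
  \partial_s\Phi=\frac{u_s}{\nu_s}+\frac{u_s}{r^2}\sum_{s'=1}^r\frac1{\nu_{s'}},\qquad
  0\preceq\nabla^2\Phi\preceq\sum_{s=1}^r\frac{e_se_s^\T+I/r^2}{\nu_s}\preceq\frac{2r}{\norm u}\,I .
\]
In particular,
\begin{equation}\label{eq:Phi}
  \abs{\partial_s\Phi}\le2,\qquad\text{and}\qquad \partial_s\Phi=0\ \text{ whenever } u_s=0.
\end{equation}

Since $\Phi\pm\lambda\ones^\T u\ge0$, each $\varphi_i$ has the form $\gamma\,\psi_+^2$, where $0<\gamma\le B$ and $\psi=c'\Phi+a^\T u$ with $0<c'\le1$ and $\norm a_\infty\le1$. It is therefore convex and minimized at $0$. Its gradient is $2\gamma\psi_+\nabla\psi$ away from the origin, and is continuous and zero at the origin. Away from the origin, the local Lipschitz constant of the gradient is at most
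\[
  2B\bigl(\norm{\nabla\psi}^2+\psi_+\norm{\nabla^2\Phi}\bigr)\le2B\Bigl(9r+3\sqrt r\norm u\cdot\frac{2r}{\norm u}\Bigr)\le32Br^2 .
\]
This proves the first assertion. If $u=0$, then $T=0$ and $g=0$ for any weights. So assume $u\ne0$, and put $\Sigma:=\ones^\T u$.

\emph{Removing the uniform vector.} Give the functions~\eqref{eq:famA} the weights $1\pm\xi$ according to their sign. They contribute to $g$ the vector
\[
  \frac1{2\lambda^2}\sum_\pm(1\pm\xi)(\Phi\pm\lambda\Sigma)(\nabla\Phi\pm\lambda\ones)
  =R\,\nabla\Phi+\Bigl(\Sigma+\frac{\xi\Phi}{\lambda}\Bigr)\ones,
  \qquad R:=\frac{\Phi+\xi\lambda\Sigma}{\lambda^2}.
\]
Take $\xi:=-\lambda(T+\Sigma)/\Phi$. Since $\abs T,\abs\Sigma\le\Phi$, we have $\abs\xi\le\delta$ and $0<R\le8\Phi/\delta^2$. With this choice the multiple of $\ones$ cancels $T\ones$.

\emph{Reducing the selected entries.} Let $\E$ denote the average over $\sigma\in\{-1,1\}^r$. Put $a_\sigma:=(c\Phi+\sigma^\T u)_+$ and $\bar a:=\E a_\sigma$. Jensen's inequality gives $\bar a\ge c\Phi$. For $\theta\in[0,\delta/4]$, give the functions~\eqref{eq:famB} the weights
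\[
  p_\sigma:=1-\theta\sum_{s\in S}\sigma_s\,\partial_s\Phi .
\]
These have mean $1$, and they lie in $[1-\delta,1+\delta]$ by~\eqref{eq:Phi}. For every index $s$,
\begin{equation}\label{eq:gs}
  g_s=\bigl(R+Bc\,\E[p_\sigma a_\sigma]\bigr)\partial_s\Phi+B\,\E[p_\sigma a_\sigma\sigma_s].
\end{equation}
If $u_s=0$, then $\partial_s\Phi=0$ and neither $p_\sigma$ nor $a_\sigma$ depends on $\sigma_s$. Hence $g_s=0$.

The function $\Psi(\theta):=R+Bc\,\E[p_\sigma a_\sigma]-B\theta\bar a$ is affine in $\theta$, and $\Psi(0)>0$. Using $p_\sigma\le2$,
\[
  \Psi(\delta/4)\le\frac{8\Phi}{\delta^2}-B\bar a\Bigl(\frac\delta4-2c\Bigr)\le\frac{8\Phi}{\delta^2}-\frac{B\delta^2\Phi}{128}=0 .
\]
Choose the unique $\theta\in[0,\delta/4]$ with $\Psi(\theta)=0$. For $s\in S$, write $p_\sigma=p'_\sigma-\theta\sigma_s\partial_s\Phi$. Here $p'_\sigma$ is nonnegative, has mean $1$, and does not depend on $\sigma_s$. Then~\eqref{eq:gs} becomes
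\[
  g_s=\Psi(\theta)\,\partial_s\Phi+B\,\E[p'_\sigma a_\sigma\sigma_s]=B\,\E[p'_\sigma a_\sigma\sigma_s].
\]
Flipping $\sigma_s$ changes $a_\sigma$ by at most $2\abs{u_s}$. Averaging over $\sigma_s$ first therefore gives $\abs{g_s}\le B\abs{u_s}$. Note that all weights chosen here are Borel functions of $(u,T)$. \qed

\subsection{Preliminaries}

The next lemma supplies the smoothness and strong convexity constants of the hard problem.

\begin{lemma}\label{lem:frame}
For every $y\in V$ and $0\le j\le J$,
\[
  \sum_vD_{j,v}^2\le\frac{16}{h_j}\norm y^2,\qquad\text{and}\qquad
  2Q\ge\frac{\norm y^2}{14JWN}.
\]
\end{lemma}
\begin{proof}
We have $D_{j,v}=\sum_t\bigl(H_{j,v}(t)-qH_{j,v}(t+1)\bigr)y_t$. Each coefficient has absolute value at most $1/h_j+1/N\le2/h_j$, and it vanishes unless $v-h_j\le t<v+h_j$. Every $t$ lies in two such windows, so the Cauchy--Schwarz inequality gives the first bound.

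For the second, define $\zeta_t:=\sum_{t'\ge t}q^{t'-t}y_{t'}$ and $\zeta'_t:=\zeta_t-\zeta_{t+1}$ for $t\in\Z$. Then $\zeta_t-q\zeta_{t+1}=y_t$, and so $\zeta'_t=y_t-\zeta_{t+1}/N$. Summation by parts and the triangle inequality give
\begin{equation}\label{eq:zeta}
  \sum_t\zeta_t\Delta_t=\norm y^2,\qquad\norm\zeta\le N\norm y,\qquad\norm{\zeta'}\le2\norm y .
\end{equation}
Let $I_j\zeta:=\sum_v\zeta_vH_{j,v}$ be the linear interpolant at level $j$. On $\Z$ we have $\zeta=I_J\zeta+\sum_{j=1}^J(I_{j-1}\zeta-I_j\zeta)$. Thus $\zeta=\sum_{j,v}\alpha_{j,v}H_{j,v}$, where
\[
  \alpha_{J,v}=\zeta_v,\qquad\alpha_{j-1,s}=\zeta_s-(I_j\zeta)(s)\quad(1\le j\le J).
\]
A cell $\mathcal C=[v,v+h_j)$ with $v\in h_j\Z$ contains $\rho_j$ nodes $s$ of level $j-1$. Each of them has $\alpha_{j-1,s}^2\le(\sum_{t\in\mathcal C}\abs{\zeta'_t})^2\le h_j\sum_{t\in\mathcal C}(\zeta'_t)^2$. By~\eqref{eq:zeta} and~\eqref{eq:W},
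\[
  \sum_s\alpha_{j-1,s}^2\le4\rho_jh_j\norm y^2\le4WN\norm y^2 .
\]
At level $J$, comparing $\zeta_v$ with each entry in its cell and averaging gives $\zeta_v^2\le\frac2N\sum_{t\in\mathcal C}\zeta_t^2+2N\sum_{t\in\mathcal C}(\zeta'_t)^2$. Hence $\sum_v\alpha_{J,v}^2\le10N\norm y^2$, and in total $\sum_{j,v}\alpha_{j,v}^2\le14JWN\norm y^2$. Finally, by~\eqref{eq:zeta},
\[
  \norm y^4=\Bigl(\sum_{j,v}\alpha_{j,v}D_{j,v}\Bigr)^2\le14JWN\norm y^2\cdot2Q . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:chain}}

\emph{Condition number.} Every term in~\eqref{eq:agents} is convex and minimized at $\xstar$. By Lemma~\ref{lem:frame}, the quadratic $Q$ is $\mu$-strongly convex with $\mu:=1/(14JWN)$, and it is $32$-smooth because $h_j\ge2^j$. Distinct nodes of the same level and parity have no common child. Summing over one parity therefore gives $\sum_v\norm{u_{j,v}}^2\le16\norm y^2/h_{j-1}$. So the second term in~\eqref{eq:agents} has smoothness constant at most
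\[
  2JA_j\cdot32B(2\rho_j)^2\cdot\frac{16}{h_{j-1}}\le2^{11}J(2B)^JW .
\]
We may take $M:=2^{12}J(2B)^JW$. Since $2B=2^{11}\delta^{-4}$ and $J^2\le4^J$, we obtain $M/\mu\le2^{16}J^2(2B)^JW^2N\le\kappa_0(\delta)$.

\emph{Three kinds of nodes.} Fix $k<K$ and $x\in E_k$. Then $y_t=-q^t$ for $t>k$, so $\Delta_t=0$ for $t>k+1$. Moreover, $\nabla\Delta_t\in E_{k+1}$ for $t\le k+1$. Call a node
\begin{itemize}
\item \emph{explored} if its hat function vanishes at all integers $t>k+1$;
\item \emph{unexplored} if its hat function vanishes at all integers $t\le k+1$;
\item a \emph{frontier} node otherwise.
\end{itemize}
An explored node has $\nabla D_{j,v}\in E_{k+1}$, and its children are explored. An unexplored node has $D_{j,v}(x)=0$, and its children are unexplored, so $u_{j,v}(x)=0$. Consequently, a node of either kind contributes only vectors in $E_{k+1}$ to the gradient at $x$, whatever the weights.

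The hat function of a frontier node is positive at both $k+1$ and $k+2$. Hence level $0$ has no frontier node, and every other level has at most two. If there are two, they are adjacent and have opposite parities.

\emph{Choice of weights.} We choose a vector $p^{j,b}\in\Pset_\delta$ for each group of $m$ agents with level $j$ and parity $b$. The combined vector $p$ lies in $\Pset_\delta$, and
\[
  F_p=Q+\sum_{j=1}^JA_j\sum_v\overline\varphi_{j,v}(u_{j,v}),\qquad
  \overline\varphi_{j,v}:=\frac1m\sum_{i=1}^mp^{j,b}_i\varphi^{(j)}_i\quad\text{for }v\in h_j(2\Z+b).
\]
Define the partial sums
\[
  G_j:=\frac12\sum_{j'\ge j}\sum_vD_{j',v}^2+\sum_{j'>j}A_{j'}\sum_v\overline\varphi_{j',v}(u_{j',v}),
\]
and write $\equiv$ for equality modulo $E_{k+1}$. We show by downward induction on $j$ that the weights at levels above $j$ can be chosen so that
\begin{equation}\label{eq:induction}
  \nabla G_j(x)\equiv\sum_{v\text{ frontier at level }j}T_{j,v}\nabla D_{j,v},\qquad\text{with}\quad\abs{T_{j,v}}\le A_j\abs{D_{j,v}(x)} .
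\end{equation}
For $j=J$ this holds with $T_{J,v}=D_{J,v}(x)$.

Suppose that~\eqref{eq:induction} holds for some $j\ge1$. For each frontier node $v$ at level $j$, apply Theorem~\ref{th:cancel} with $u=u_{j,v}(x)$, with $T=T_{j,v}/A_j$, and with $S$ the set of frontier children of $v$. By~\eqref{eq:u}, $\abs T\le\abs{\ones^\T u}\le\norm u_1$, as required. Assign the resulting weights to the group with the parity of $v$. There is no conflict between the frontier nodes, and a group with no frontier node gets weights $1$. With $g$ as in Theorem~\ref{th:cancel}, the chain rule and~\eqref{eq:u} give
\[
  T_{j,v}\nabla D_{j,v}+A_j\nabla\bigl[\overline\varphi_{j,v}(u_{j,v})\bigr](x)=A_j\sum_s g_s\,H_{j,v}(s)\,\nabla D_{j-1,s}.
\]
Unexplored children have $g_s=0$, and explored children contribute vectors in $E_{k+1}$. A frontier child $s$ receives a coefficient of absolute value at most $A_jB\,H_{j,v}(s)\abs{D_{j-1,s}(x)}$.

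Now sum over $v$, using $\sum_vH_{j,v}(s)=1$, and add the gradient of $\frac12\sum_sD_{j-1,s}^2$. This gives~\eqref{eq:induction} at level $j-1$, because $A_jB+1\le A_{j-1}$. At level $0$ the sum in~\eqref{eq:induction} is empty and $G_0=F_p$. Hence $\nabla F_p(x)\in E_{k+1}$. \qed

\subsection{Hiding the Coordinates}

Theorem~\ref{th:chain} already limits methods that stay in the span of past answers. A rotation removes that restriction. For randomized methods we add agents whose weights erase the small amount of information that a random rotation leaks.

\begin{lemma}\label{lem:hide}
Fix $\delta$, $K$ and scales as in Sec.~\ref{sec:hard}.
\begin{enumerate}
\item[(a)] Let $\kappa\ge\kappa_0(\delta)$, $n=2Jm$ and $d=2K+2$. There exist $\mu,M$ with $M/\mu=\kappa$ such that, for every deterministic method, some problem and schedule give $\norm{x[k]-\xstar}\ge q^k\norm\xstar$ for all $k\le K$.
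\item[(b)] Let $\kappa\ge4\kappa_0(\delta/2)$ and $\eta\in(0,1)$. There exist $n,d,\mu,M$ with $M/\mu=\kappa$ such that, for every method, some problem and schedule give $\norm{x[k]-\xstar}\ge\frac12q^k\norm\xstar$ for all $k\le K$, with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to obtain $M/\mu\le\kappa$, since $M$ may be increased. Within this proof, $f_i$, $F_p$, $\xstar$, $\mu$ and $M$ refer to the problem of Theorem~\ref{th:chain}, built with $\delta$ in part (a) and with $\delta/2$ in part (b).

Identify $V$ with $\R^{K+1}$ through an orthonormal basis that begins with $e_1,\dots,e_K$. Let $P_k$ be the projection onto $E_k$. For $z\in E_k$, let $\pi_k(z)$ be the weight vector constructed in Theorem~\ref{th:chain}; it is a Borel function of $z$. For a matrix $U$ with orthonormal columns $U_1,\dots,U_{K+1}\in\R^d$, define
\[
  \hat f_i(x):=f_i(U^\T x)+\frac\mu2\norm{x-UU^\T x}^2 .
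\]
These functions satisfy Assumption~\ref{ass:obj} with minimizer $U\xstar$. Denote their re-weighted averages by $\hat F_p$.

For a query $x$ in round $k$, put $z:=P_kU^\T x$ and $e:=U^\T x-z$. For $k<K$, define the \emph{ideal answer}
\[
  \tilde g_k(x):=U\nabla F_{\pi_k(z)}(z)+\mu(x-Uz).
\]
By Theorem~\ref{th:chain}, it depends on $U$ only through $U_1,\dots,U_{k+1}$. By smoothness,
\begin{equation}\label{eq:leak}
  \tilde g_k(x)-\nabla\hat F_{\pi_k(z)}(x)=U\omega\qquad\text{for some }\omega\text{ with }\norm\omega\le2M\norm e .
\end{equation}

(a) Run the method on ideal answers. After the query $x[k]$, choose $U_{k+1}$ orthogonal to $U_1,\dots,U_k$ and to $x[0],\dots,x[k]$. This is possible for all $k\le K$ in dimension $2K+2$. For the resulting $U$ we have $e=0$ in every round. Thus the ideal answers are true answers by~\eqref{eq:leak}, and $U^\T x[k]\in E_k$. The claim follows from~\eqref{eq:dist}.

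(b) Put $w:=x-U\xstar$, and define
\[
  \chi_0:=\tfrac12\norm w^2,\qquad\chi_l:=\norm w\,U_l^\T w\quad(1\le l\le K+1).
\]
These functions have zero gradient at $w=0$ and are $3$-smooth. Indeed, with $\hat w=w/\norm w$, the Hessian of $\chi_l$ for $l\ge1$ is $U_l\hat w^\T+\hat wU_l^\T+(U_l^\T\hat w)(I-\hat w\hat w^\T)$. Replace agent $i$ by the $2(K+2)$ agents with objectives $\hat f_i\pm\frac\mu6\chi_l$. These are $\mu/2$-strongly convex and $2M$-smooth, with minimizer $U\xstar$.

Let $p\in\Pset_{\delta/2}$ and $\abs{\xi_l}\le\delta/2$. The weights $p_i\pm\xi_l$ belong to $\Pset_\delta$ and produce the objective
\[
  \hat F_p+\frac{\mu}{6(K+2)}\sum_{l=0}^{K+1}\xi_l\chi_l .
\]
Given $w\ne0$ and $\xi=(\xi_1,\dots,\xi_{K+1})$ with $\norm\xi\le\delta/2$, take $\xi_0:=-\hat w^\T U\xi$. Then $\sum_l\xi_l\nabla\chi_l=\norm w\,U\xi$. By~\eqref{eq:leak}, the schedule can therefore deliver the ideal answer exactly whenever $w\ne0$ and
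\begin{equation}\label{eq:capacity}
  \norm e\le2\epsilon_0\norm w,\qquad\epsilon_0:=\frac{\mu\delta}{48M(K+2)} .
\end{equation}
Let the schedule do so in that case, and use weights $1$ otherwise.

Draw $U$ uniformly at random and run the method on ideal answers. Then $x[k]$ depends only on the seed and on $U_1,\dots,U_k$. Let $x^\perp:=x[k]-Uz$ be its component orthogonal to $U_1,\dots,U_k$. Conditionally on the seed and these columns, the remaining columns form a uniform orthonormal frame in their orthogonal complement. So $\norm e^2$ has conditional mean $\frac{K+1-k}{d-k}\norm{x^\perp}^2$. By Markov's inequality and a union bound, if $d\ge K+(K+1)^2/(\eta\epsilon_0^2)$, then with probability at least $1-\eta$,
\[
  \norm e\le\epsilon_0\norm{x^\perp}\qquad\text{in every round }k\le K .
\]

Work on this event. Put $a:=U(\xstar-P_k\xstar)$, so that $\norm a=q^k\norm\xstar$ and $\abs{a^\T x^\perp}\le\norm a\norm e\le\epsilon_0\norm a\norm{x^\perp}$. Then
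\[
  \norm w^2\ge\norm{x^\perp-a}^2\ge(1-\epsilon_0^2)\norm a^2,\qquad
  \norm w^2\ge\norm{x^\perp}^2-\norm e^2\ge\tfrac14\norm{x^\perp}^2 .
\]
The first inequality is the required distance bound. The second implies~\eqref{eq:capacity}, so the true run coincides with the ideal run. By Fubini's theorem, some fixed $U$ has the stated probability over the seed.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $N=2^L$ with $L$ even and $4\le N\le\kappa$, and put $b:=\lceil\beta/\ln2\rceil$. Define $a_0:=0$ and $a_{i+1}:=a_i+b+\lfloor a_i/2\rfloor$, so that $a_i\ge b(3/2)^{i-1}$ for $i\ge1$. Take as scales the numbers $2^a$ with exponent $a$ in
\[
  \{L/2\}\cup\{a_i,\ L-a_i\ :\ a_i\le L/2\}.
\]
Since $L/b\le(\ln\kappa)/\beta$, we have $J\le C_1\ln(2+(\ln\kappa)/\beta)$ for an absolute constant $C_1$. Any two consecutive exponents $a<a'$ satisfy
\[
  a'-a\le b+\tfrac12\min\{a,\ L-a'\}.
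\]
This follows from the recursion when $a'\le L/2$, and by symmetry otherwise. Hence $W\le4^b$ by~\eqref{eq:W}, and so $W^2\le e^{8\beta}$. Therefore
\[
  4\kappa_0(\delta/2)\le\bigl(2^{35}\delta^{-4}\bigr)^JW^2N\le e^{(35J+8)\beta}N\le\frac{\Lambda N}{8},
\]
provided that the absolute constant $C$ is large enough. In particular $\Lambda\ge8$.

Now let $N$ be the largest power of $4$ not exceeding $8\kappa/\Lambda$. Because $8\le\Lambda\le\kappa$, we have $4\le N\le\kappa$ and $N>2\kappa/\Lambda$. Lemma~\ref{lem:hide}(b) applies, and $q^k\ge e^{-2k/N}\ge e^{-\Lambda k/\kappa}$. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

As the method is deterministic, Theorem~\ref{th:main} gives a problem and a fixed sequence $p[0],\dots,p[K-1]$ for which~\eqref{eq:main} holds. Replace each agent by an even number $R$ of copies. In round $k$, the numbers $R(p_i[k]-1+\delta)/(2\delta)$ lie in $[0,R]$ and sum to $Rn/2$. Round each of them up or down so that the sum is preserved. Give that many copies of agent $i$ the weight $1+\delta$, and give the other copies the weight $1-\delta$.

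These weights have mean $1$, and the two values are in the ratio $(\ell+1):\ell$. The mean weight of the copies of agent $i$ tends to $p_i[k]$ as $R\to\infty$. By continuity and induction on $k$, the iterates $x[0],\dots,x[K]$ tend to the original ones. A sufficiently large $R$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

For each $p\in\Pset_\delta$, the map $x\mapsto x-\nabla F_p(x)/M$ fixes $\xstar$ and is a contraction with factor $1-1/\kappa$. This proves the first assertion, and also the second when $\delta>1/4$.

Let $\delta\le1/4$ and $\theta:=\max\{4\delta,\kappa^{-1/2}\}\le1$. Normalize $f_i(\xstar)=0$, so that $(1-\delta)F\le F_p\le(1+\delta)F$. Starting from $z[0]=y[0]$, iterate
\[
  x[k]=(1-\theta)y[k]+\theta z[k],\qquad y[k+1]=x[k]-\frac{g[k]}{M},\qquad z[k+1]=z[k]-\frac{g[k]}{\theta M}.
\]
Smoothness and convexity of $F_{p[k]}$ give
\begin{align*}
  F_{p[k]}(y[k+1])&\le(1-\theta)F_{p[k]}(y[k])+\theta\langle g[k],z[k]-\xstar\rangle-\frac{\norm{g[k]}^2}{2M}\\
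  &=(1-\theta)F_{p[k]}(y[k])+\frac{\theta^2M}{2}\bigl(\norm{z[k]-\xstar}^2-\norm{z[k+1]-\xstar}^2\bigr).
\end{align*}
Bound $F_{p[k]}$ below by $(1-\delta)F$ on the left, and above by $(1+\delta)F$ on the right. Since $(1-\delta)-(1-\theta)(1+\delta)\ge\theta/2$, summing over $k<K$ yields
\[
  \frac\theta2\sum_{k=1}^KF(y[k])\le F(y[0])+\frac{\theta^2M}2\norm{y[0]-\xstar}^2\le(1+\theta^2\kappa)F(y[0])\le2\theta^2\kappa\,F(y[0]).
\]
For $K=\lceil8\theta\kappa\rceil$, the average of $y[1],\dots,y[K]$ therefore has objective value at most $F(y[0])/2$. Restart from that average. Since $\frac\mu2\norm{x-\xstar}^2\le F(x)\le\frac M2\norm{x-\xstar}^2$, a total of $\lceil\log_2(\kappa/\varepsilon^2)\rceil$ such runs is enough. \qed

\subsection{Proof of Corollary~\ref{cor:dichotomy}}

Theorem~\ref{th:main} with $\eta=1/4$ forces $\frac12e^{-\Lambda\mathcal K/\kappa}\le\varepsilon$, which is the lower bound. Both upper bounds follow from Theorem~\ref{th:upper}. If $\delta=\kappa^{-o(1)}$, then $s:=\beta/\ln\kappa$ tends to $0$, and so does $(\ln\Lambda)/\ln\kappa=Cs\ln(2+1/s)$. \qed

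\subsection{Proof of Theorem~\ref{th:few}}

Fix an integer $\rho\ge2$ with $\rho^\epsilon\ge2^{29}\delta^{-4}$, and take $h_j=\rho^j$. Then $W=\rho^2$ and $\kappa_0(\delta)\le\rho^{(1+\epsilon)J+4}$. Let $J$ be the largest integer for which this bound is at most $\kappa$; for large $\kappa$ we have $J\ge1$. Then
\[
  N=\rho^J\ge\rho^{-5}\kappa^{1/(1+\epsilon)}\ge\rho^{-5}\kappa^{1-\epsilon},\qquad n=2J4^\rho\le2\cdot4^\rho\log_2\kappa .
\]
Lemma~\ref{lem:hide}(a) and $q^k\ge e^{-2k/N}$ complete the proof. \qed

\section{Conclusion}\label{sec:conclusion}

Re-weighting by update rates is usually regarded as a source of bias. We have shown that it has a second cost, which remains when there is no bias: any fixed fluctuation removes the polynomial benefit of acceleration from all rate-blind methods. To obtain a worst-case accelerated rate, an asynchronous method must either use more than the summed gradients or equalize the weights to polynomial accuracy. Step-size corrections with a fixed relative error are not enough.

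The result is a worst-case and asymptotic one. Our constants are large, the schedule is adversarial, and the hard objectives are not quadratic. Several questions remain open. We do not know whether the polylogarithmic factor $\Lambda$ can be removed. For $\delta=\kappa^{-a}$ with small $a$, we locate the optimal exponent of $\kappa$ only between $1-O(a\ln(1/a))$ and $1-a$. We also do not know whether a bounded number of agents suffices, or whether randomization helps against a schedule that cannot react to the queries.

\end{document}
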